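# Calibrated soft support detection for basis pursuit via Laplace mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the posterior of a two-component Laplace mixture, fitted to an ℓ₁ estimate, gives the actual probabilities that the coefficients of the signal vanish. We consider very sparse signals and Gaussian measurements that are too few for basis pursuit to succeed. If the mixture is fitted to all the entries of the estimate, the answer is negative: almost every spurious entry is accepted with confidence tending to one. If the zeros are left out and the amplitudes are Laplace, we prove that the fitted posterior agrees asymptotically with the Bayes posterior given the entire estimate. For other amplitudes the odds are off by an explicit constant factor. For Laplace amplitudes, the fit also estimates the unknown sparsity consistently. The proofs rest on an exact law, valid for every signal and all dimensions: a failed basis pursuit estimate is a soft-thresholded noisy copy of the signal, and the noise is a Gaussian vector conditioned on a cone.

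**Keywords:** Compressed sensing, Basis pursuit, Laplace mixture models, Support detection, Local false discovery rate

## 1 Introduction

In this paper, we study the recovery of a sparse signal $x^\star\in\mathbb R^n$ from $m<n$ measurements $y=Ax^\star$, where $A$ is Gaussian. If $x^\star$ has $k\ll n$ nonzero entries, basis pursuit (BP) needs about $2k\log(n/k)$ measurements [1, 2]. With fewer measurements it returns a vector with $m$ nonzero entries, most of them spurious. This vector still carries information on the support, which reweighted methods exploit [3].

Ravazzi and Magli [4] extract this information with a two-component Laplace mixture model (2-LMM). They fit a narrow and a wide Laplace density to the current estimate, and use the posterior probability of the narrow one as a soft support detector. The mixture is motivated as a prior for the *signal*, but it is fitted to an *estimate*, which has a different distribution. It is therefore natural to ask whether the detector's output can be read as a probability at all.

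We answer this question for the BP estimate. The fit of [4] is degenerate there, because the zeros of the estimate capture the narrow component. The nonzero entries, however, do form two groups. The spurious ones are asymptotically Laplace distributed, with a small scale. The genuine ones are excesses over a threshold, and hence Laplace again if the amplitudes are Laplace. In that case, the maximum likelihood fit to the nonzero entries reproduces the Bayes posterior without knowing the sparsity or the scale of the signal.

The uncertain entries form a vanishing fraction of the support, and the Bayes posterior is a function of the whole estimate with no evident regularity. Limit theorems for empirical distributions do not control such quantities. We use instead an exact identity between BP and soft thresholding in Gaussian noise, which applies to arbitrary events.

### 1.1 Outline

Section 2 fixes the model, and Section 3 compares the two ways of fitting the mixture. Section 4 gives the exact law of the BP estimate. Section 5 contains the main results and the comparison with earlier work, and Section 6 concludes. All proofs are in Appendices 1–5.

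### 1.2 Notation

We write $\|x\|$ for the Euclidean norm, and $x_T$, $A_T$ for the entries and columns indexed by $T$. Soft thresholding is $\eta_\theta(u)=\mathrm{sgn}(u)(|u|-\theta)_+$, applied entrywise. The exponential density with mean $a$ is $h_a(z)=a^{-1}e^{-z/a}$. The letters $c,C$ denote positive constants independent of $n$.

A sequence of events is *negligible* if its probability is $O(n^{-D})$ for every $D$. Its complement then holds *with overwhelming probability* (w.o.p.). A limit holds w.o.p. if a deviation of any fixed size is negligible.

## 2 Mathematical formulation

Let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathsf N(0,1)$ entries. Given fixed weights $\omega_i>0$, let

$$\hat x=\arg\min_x\ \sum_i\omega_i|x_i|\quad\text{s.t.}\quad Ax=Ax^\star. \tag{1}$$

Except in Theorem 1 and its proof, all weights equal one, so that (1) is BP. This is also the exact minimizer in $x$ of the noise-free cost of [4] at its initialization.

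Put $S=\mathrm{supp}(x^\star)$, $T=\mathrm{supp}(\hat x)$ and $e=\hat x-x^\star$. We call an index *genuine* if it lies in $T\cap S$, and *spurious* if it lies in $T\setminus S$.

**Assumption 1** *The entries of $x^\star$ are i.i.d. and independent of $A$. Each is zero with probability $1-k/n$, and otherwise a copy of a fixed symmetric random variable $X$. With $L=\log(n/k)$,*

$$k/n\to0,\qquad k\ge\log^8n,\qquad \frac{m}{2kL}\to\delta\in(0,1).$$

*The variable $|X|$ has a bounded density $g$ and a finite exponential moment. Moreover, $g$ is continuous and positive at the solution $t$ of*

$$\psi(t):=\mathbb E\min(|X|/t,1)^2=\delta. \tag{2}$$

The function $\psi$ is continuous and decreases from 1 to 0, strictly wherever it is below 1. Hence $t$ is unique. We define

$$G(t)=\mathbb P(|X|>t),\qquad \beta_t=\mathbb E\big[|X|-t\ \big|\ |X|>t\big],\qquad \gamma=\frac{g(t)\beta_t}{G(t)}. \tag{3}$$

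For a detector that looks only at $\hat x$, the benchmark is the Bayes posterior

$$\pi_i^{\mathrm B}=\mathbb P(x_i^\star=0\mid\hat x).$$

## 3 Discussion: which entries should be fitted

### 3.1 Fitting all the entries

For a mixture with parameters $(p,\alpha,\beta)$, the posterior of the narrow component at $\hat x_i$ is

$$a_i=\frac{(1-p)h_\alpha(|\hat x_i|)}{(1-p)h_\alpha(|\hat x_i|)+p\,h_\beta(|\hat x_i|)}. \tag{4}$$

In [4], $p=K/n$ for a guess $K$ of the sparsity. The vector $\pi$ is obtained from $a$ by setting its $K$ smallest entries to zero, and

$$\alpha=\frac{\sum_{i=1}^n\pi_i|\hat x_i|+\epsilon}{\sum_{i=1}^n\pi_i},\qquad \beta=\frac{\sum_{i=1}^n(1-\pi_i)|\hat x_i|+\epsilon}{\sum_{i=1}^n(1-\pi_i)},\qquad 0\le\epsilon\le1. \tag{5}$$

**Proposition 1** *Let Assumption 1 hold and let $ck\le K\le Ck$. Then w.o.p., uniformly over the solutions of (4)–(5) with $0<\alpha<\beta$,*

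$$\max\{\pi_i:\ |\hat x_i|\ge L^{-2}\}\to0.$$

*This maximum runs over $(1-o(1))m$ indexes, of which only $o(m)$ are genuine.*

### 3.2 Proposed approach: fitting the nonzero entries

We keep formula (4), discard the zeros and learn all three parameters. Let $(\hat p,\hat\alpha,\hat\beta)$ be any measurable maximizer of

$$\sum_{i\in T}\log\big[(1-p)h_\alpha(|\hat x_i|)+p\,h_\beta(|\hat x_i|)\big] \tag{6}$$

over $p\in[0,1]$ and $\min_T|\hat x_i|\le\alpha\le\beta\le\max_T|\hat x_i|$. The bounds on the scales do not change the maximum, since moving a scale towards this range cannot decrease any term. For $i\in T$, let $\hat\pi_i$ be the value of (4) at the fitted parameters. No guess $K$ and no regularization $\epsilon$ are needed.

## 4 Method: the exact law of a failed reconstruction

Fix $x^\star$. Let $\mathcal M$ be the set of pairs $(x,v)\in\mathbb R^n\times\mathbb R^n$ such that:

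1. $\mathrm{supp}(x)$ has $m$ elements and does not contain $S$;
2. $v_i=\omega_i\,\mathrm{sgn}(x_i)$ on $\mathrm{supp}(x)$, and $|v_i|<\omega_i$ elsewhere;
3. $\langle x-x^\star,v\rangle=0$.

With each pair we associate the unit vector

$$U(x,v)=\sqrt{\frac mn}\,\frac{x-x^\star}{\|x-x^\star\|}+\sqrt{1-\frac mn}\,\frac v{\|v\|}.$$

Let $\nu$ be the uniform probability on the unit sphere of $\mathbb R^n$.

**Theorem 1 (Exact law)** *Let $1\le m<n$ and $x^\star\in\mathbb R^n$ be arbitrary. Almost surely $\hat x$ is unique and, if $\hat x\ne x^\star$, there is a unique $\hat v$ in the row space of $A$ with $(\hat x,\hat v)\in\mathcal M$. The map $U$ is injective, and for every Borel set $E\subseteq\mathcal M$,*

$$\mathbb P\big(\hat x\neq x^\star,\ (\hat x,\hat v)\in E\big)=\kappa\,\nu(U(E)), \tag{7}$$

*where*

$$\kappa=\frac{2\,\Gamma(\frac{m+1}2)\,\Gamma(\frac{n-m+1}2)}{\Gamma(\frac n2)\,(\frac mn)^{\frac{m-1}2}\,(1-\frac mn)^{\frac{n-m-1}2}}\ \le\ 2\sqrt{\pi m(1-m/n)}.$$

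To interpret (7), take an independent $R\sim\chi_n$ and set $Z=R\,U(\hat x,\hat v)$. Conditionally on failure, $Z$ is a standard Gaussian vector conditioned on a cone of measure $\mathbb P(\hat x\ne x^\star)/\kappa$. Moreover,

$$\hat x=\eta_{\theta\omega}(x^\star+\tau Z),\qquad \tau=\sqrt{\frac nm}\,\frac{\|e\|}{R},\qquad\theta=\sqrt{\frac{n-m}m}\,\frac{\|e\|}{\|\hat v\|},$$

because $x^\star+\tau Z=\hat x+\theta\hat v$.

Thus every tail bound for i.i.d. Gaussian variables applies to $Z$, at the price of a factor $2\sqrt{\pi m}$. For instance, the probability that BP fails and the empirical law of the $Z_i$ is farther than $u$ from $\mathsf N(0,1)$ in Kolmogorov distance is at most $4\sqrt{\pi m}\,e^{-2nu^2}$, for every signal.

We will use a version with deterministic parameters. In the *sequence model* $\mathbb P_{\tau,\lambda}$, the signal has the law of Assumption 1, $Z$ is an independent standard Gaussian vector, and $\hat x=\eta_{\tau\lambda}(x^\star+\tau Z)$. Let

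$$\mathcal C=\big\{|T|=m,\ \ \big|\|e\|^2/\tau^2-m\big|\le m^{2/3}\big\}.$$

We call a sequence $(\tau,\lambda)=(\tau_n,\lambda_n)$ *admissible* if $n\,\mathbb P(|Z_1|>\lambda)/m\to1$ and $\tau\lambda\to t$. The first condition implies $\lambda^2\sim2\log(n/m)\sim 2L$.

**Proposition 2 (Transfer principle)** *Under Assumption 1, $\hat x\ne x^\star$ w.o.p. Let $\mathcal E=\mathcal E_n$ be Borel sets of pairs $(x^\star,\hat x)$. If $\mathcal E\cap\mathcal C$ is negligible under $\mathbb P_{\tau,\lambda}$ for every admissible sequence, then $\mathcal E$ is negligible for BP.*

## 5 Main results

### 5.1 The fitted mixture

**Theorem 2 (Limit of the fit)** *Under Assumption 1, the following limits hold w.o.p.*

*(i) In Kolmogorov distance, the empirical law of $2L|\hat x_i|/t$ over the spurious indexes tends to the exponential law with mean 1. The empirical law of $|\hat x_i|$ over the genuine indexes tends to the law of $|X|-t$ given $|X|>t$. Moreover, $|T\cap S|/k\to G(t)$ and $\|e\|^2/k\to\delta t^2$.*

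*(ii) The maximizer of (6) satisfies*

$$2L\hat\alpha\to t,\qquad\hat\beta\to\beta_t,\qquad m\hat p/k\to G(t).$$

If $X$ is Laplace with scale $\beta^\star$, then $\beta_t=\beta^\star$ and $G(t)=e^{-t/\beta^\star}$. Substituting in Theorem 2 gives the following.

**Corollary 1** *Under Assumption 1, w.o.p. $2m\hat\alpha^2\log(n/m)/\|e\|^2\to1$. If $X$ is Laplace with scale $\beta^\star$, then also $\hat\beta\to\beta^\star$ and*

$$\hat k:=m\,\hat p\,(n/m)^{2\hat\alpha/\hat\beta}\quad\text{satisfies}\quad\hat k/k\to1 .$$

For Laplace amplitudes, a failed reconstruction therefore reveals its own error and the sparsity of the signal. It also reveals the number $2\hat k\log(n/m)$ of measurements that BP would have needed, to first order.

### 5.2 Calibration

With $\gamma$ as in (3), define

$$\tilde\pi_i=\frac{\hat\pi_i}{\hat\pi_i+\gamma(1-\hat\pi_i)}.$$

This multiplies the fitted odds in favor of $x_i^\star\ne0$ by $\gamma$.

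**Theorem 3 (Calibration)** *Under Assumption 1, w.o.p. at least $ck/L$ indexes satisfy $\frac14\le\hat\pi_i\le\frac34$, and*

$$\frac Lk\sum_{i\in T}\big(\pi_i^{\mathrm B}-\tilde\pi_i\big)^2\to0. \tag{8}$$

The sum in (8) has $m$ terms, yet it is of smaller order than the number of uncertain entries. We call the fit *calibrated* if (8) holds with $\hat\pi_i$ in place of $\tilde\pi_i$.

**Corollary 2** *The fit is calibrated if and only if $\gamma=1$. If $g$ is continuous and positive on $(0,\infty)$, the fit is calibrated for every $\delta\in(0,1)$ if and only if $X$ is Laplace.*

Indeed, if $\gamma\neq1$, then $|\tilde\pi_i-\hat\pi_i|\ge c$ on at least $ck/L$ indexes. For the second claim, $t$ ranges over $(0,\infty)$ as $\delta$ ranges over $(0,1)$. Differentiating $\beta_t=\int_t^\infty G/G(t)$ gives $\gamma=1+d\beta_t/dt$. So $\gamma\equiv1$ holds exactly when $\beta_t$ is constant, which characterizes the exponential law.

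**Example 1** Let $X$ be Laplace and $\delta=2-4/\mathrm e\approx0.53$. Then (2) gives $t=\beta^\star$. About 37% of the support appears in $\hat x$, and the fit is calibrated. If instead $X$ is uniform and $\delta>1/3$, then $\gamma=1/2$, so the fit overstates the odds of being genuine by a factor of two.

### 5.3 Relation to prior literature

The description of ℓ₁ estimates by soft thresholding in Gaussian noise comes from approximate message passing [5] and from Gaussian comparison inequalities [6, 7]. The latter give nonasymptotic approximations for Lipschitz statistics [8], and ℓ₁ interpolation is treated in [9]. The results of [5, 8, 9] concern proportional dimensions. Takeuchi [10] derives state evolution for message passing at sublinear sparsity. The limits in Theorem 2(i) can be guessed from this literature by letting $m/n\to0$. Theorem 1 differs from these results in being an identity, valid in all dimensions and for all events.

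Fitting the null component from the data is Efron's empirical null [11]. False discoveries of the Lasso are quantified in [12]. The closest work to Theorem 3 is that of Hidmi and Weinstein [13], who estimate the local false discovery rate of a Lasso coefficient in the proportional limit. Theorem 3 concerns sublinear sparsity, and its benchmark is the finite-dimensional posterior given the entire estimate. Lopes [14] estimates a proxy for the sparsity from specially designed measurements, whereas Corollary 1 uses only the failed reconstruction.

Working with the joint density of an estimate and its subgradient is the idea behind Zhou's estimator augmentation [15], where the design is fixed and the noise is random. Identity (7) is in the spirit of the Steiner and Crofton formulas for cones [2, 16]. We are not aware of an earlier statement of it. The likelihood bound in Appendix 3 is an elementary case of the Hellinger argument of Wong and Shen [17].

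## 6 Conclusions

We have shown that the two-component Laplace mixture describes the nonzero entries of a failed BP estimate when the amplitudes are Laplace. Once the zeros are removed, the soft support detector of [4] is asymptotically the Bayes detector based on the estimate. For other amplitudes it needs one explicit correction factor.

Our results concern noise-free measurements and a single exact ℓ₁ step. They do not cover later iterations, whose weights depend on $A$. The limits in Section 5 are driven by $\log(n/k)$ and may be approached slowly, whereas Theorem 1 holds at every size.

## 7 Appendix 1: proof of Theorem 1

Fix a set $T$ of $m$ indexes and signs $s\in\{\pm1\}^T$. Put

$$w=x^\star_{T^c},\qquad v_T=(\omega_is_i)_{i\in T},\qquad B=A_T^{-1}A_{T^c}.$$

The solution of $Ax=y$ supported on $T$ has error $e_T=Bw$, $e_{T^c}=-w$. The unique extension of $v_T$ to the row space of $A$ is $v_{T^c}=B^\top v_T$. In particular, $\langle e,v\rangle=0$.

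Almost surely, for all $(T,s)$, the matrix $A_T$ is invertible, $|v_j|\ne\omega_j$ for $j\notin T$, and $x^\star_T+Bw$ has no zero entry if $w\neq0$. The linear program (1) has an optimal basis, that is, a pair $(T,s)$ with $s_i(x_i^\star+e_i)\ge0$ on $T$ and $|v_j|\le\omega_j$ off $T$. The last inequalities are strict, so complementary slackness makes the minimizer unique. It equals $x^\star$ exactly when $w=0$.

Hence failure is, up to a null set, the disjoint union over $(T,s)$ with $w\ne0$ of the events

$$\mathrm{sgn}(x_T^\star+e_T)=s,\qquad|v_j|<\omega_j\quad(j\notin T). \tag{9}$$

In the coordinates $\xi=(e_T,v_{T^c})\in\mathbb R^n$, the corresponding piece of $\mathcal M$ is an open subset of the hyperplane

$$q(\xi):=\langle e_T,v_T\rangle-\langle w,v_{T^c}\rangle=0.$$

Let $dM$ be Lebesgue measure on this hyperplane divided by $\|\nabla q\|$. Equivalently, $dM=de_T\,dv^\perp/\|w\|$, where $v^\perp$ is the part of $v_{T^c}$ orthogonal to $w$.

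**Lemma 1** *On failure, the law of $(\hat x,\hat v)$ is given on each piece by*

$$dP=\frac{\Gamma(\frac{m+1}2)\Gamma(\frac{n-m+1}2)}{\pi^{n/2}}\ \frac{J}{\|e\|^{m+1}\|v\|^{n-m+1}}\ dM,\qquad J=\|w\|^2\|v_T\|^2+\langle e_T,v_T\rangle^2. \tag{10}$$

*Proof* By (9), it suffices to compute the law of $(Bw,B^\top v_T)$. The law of $B$ is invariant under orthogonal maps on both sides. We may therefore take $v_T/\|v_T\|$ and $w/\|w\|$ as first basis vectors. Write $(b,b')$ for the first column of $B$ and $(b,r)$ for its first row, so that $e_T=\|w\|(b,b')$ and $v_{T^c}=\|v_T\|(b,r)$.

The vector $(b,b',-1)$ spans the kernel of an $m\times(m+1)$ Gaussian matrix, which is a uniformly distributed line. So $(b,b')$ has the Cauchy density

$$\Gamma(\tfrac{m+1}2)\,\pi^{-\frac{m+1}2}\,(1+b^2+\|b'\|^2)^{-\frac{m+1}2}.$$

Let $a_1,\dots,a_m$ be the columns of $A_T$, and let $a_0$ be the first column of $A_{T^c}$. Let $u$ be a unit normal to $a_2,\dots,a_m$, and put $d_j=\langle u,a_j\rangle$ for $j=0,1$. The first row of $A_T^{-1}$ is $u^\top/d_1$. Hence $b=d_0/d_1$ and $r=z/|d_1|$, where $z$ is standard Gaussian and independent of $a_0,\dots,a_m$.

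The vector $(b,b')$ depends on $(d_0,d_1)$ only through their ratio. It is therefore independent of $\rho=(d_0^2+d_1^2)^{1/2}\sim\chi_2$. Since $r=\sqrt{1+b^2}\,z/\rho$, the conditional density of $r$ is the Student density

$$\Gamma(\tfrac{n-m+1}2)\,\pi^{-\frac{n-m-1}2}\,(1+b^2)\,(1+b^2+\|r\|^2)^{-\frac{n-m+1}2}.$$

We multiply the two densities and change variables to $e_T=\|w\|(b,b')$ and $v^\perp=\|v_T\|r$. This gives (10), because

$$1+b^2=\frac J{\|w\|^2\|v_T\|^2},\qquad 1+b^2+\|b'\|^2=\frac{\|e\|^2}{\|w\|^2},\qquad 1+b^2+\|r\|^2=\frac{\|v\|^2}{\|v_T\|^2}.\qquad\square$$

**Lemma 2** *The map $U$ is injective on $\mathcal M$.*

*Proof* Suppose that $U(x,v)=U(x',v')$, with $\sum\omega_i|x_i|\le\sum\omega_i|x_i'|$. Put $e=x-x^\star$ and $e'=x'-x^\star$. Since $\langle v',x^\star\rangle=\langle v',x'\rangle=\sum\omega_i|x'_i|$, we have $\langle v',e\rangle\le0$.

Taking the inner product of both expressions for $U$ with $e$ gives $\|e\|\|e'\|\le\langle e,e'\rangle$. Thus $e$ and $e'$ have the same direction, and so do $v$ and $v'$. As $\max_i|v_i|/\omega_i=\max_i|v'_i|/\omega_i=1$, we get $v=v'$, and the two supports coincide. Off the common support, $e$ and $e'$ both equal $-w\ne0$. Hence $e=e'$. □

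*Proof of Theorem 1* Fix a piece. For $\mu,\lambda>0$ put $\bar e=\mu e$ and $\bar v=\lambda v$, and consider the map

$$(\xi,\log\mu,\log\lambda)\mapsto(Z,Q,N)=\big(\bar e+\bar v,\ \langle\bar e,\bar v\rangle,\ \|\bar e\|^2\big).$$

At fixed $\mu,\lambda$, the change from $\xi$ to $Z$ has Jacobian $\mu^m\lambda^{n-m}$. At fixed $Z$,

$$\bar v_T=\lambda v_T,\qquad \bar e_T=Z_T-\lambda v_T,\qquad\bar e_{T^c}=-\mu w,\qquad\bar v_{T^c}=Z_{T^c}+\mu w.$$

Let $V=\|\bar v_T\|^2$, $W=\|\bar e_{T^c}\|^2$ and $F=\langle\bar e_T,\bar v_T\rangle$. At points where $Q=0$,

$$\left|\frac{\partial(Q,N)}{\partial(\log\mu,\log\lambda)}\right|=\left|\det\begin{pmatrix}-F-W&F-V\\2W&-2F\end{pmatrix}\right|=2(VW+F^2)=2\mu^2\lambda^2J.$$

Since $Q=\mu\lambda q$, the restriction of the map to $q=0$ satisfies

$$dZ\,dN=2\mu^{m+1}\lambda^{n-m+1}J\ dM\,d\log\mu\,d\log\lambda .$$

Now write $\mu\|e\|=R\sin\phi$, $\lambda\|v\|=R\cos\phi$ and $Z=RU_\phi$, where $U_\phi=\sin\phi\,e/\|e\|+\cos\phi\,v/\|v\|$. The identity becomes

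$$\frac{2\pi^{n/2}}{\Gamma(n/2)}\,2R^{n+1}\sin\phi\cos\phi\ d\nu(U_\phi)\,dR\,d\phi=2R^{n+1}\sin^m\!\phi\,\cos^{n-m}\!\phi\ \frac{J\,dM}{\|e\|^{m+1}\|v\|^{n-m+1}}\,dR\,d\phi.$$

This is a pointwise identity of Jacobians, so it holds at each fixed $\phi$. Taking $\sin^2\phi=m/n$ and using (10) gives $dP=\kappa\,d\nu(U)$. Lemma 2 then yields (7).

The bound on $\kappa$ follows from the Stirling inequalities $\Gamma(x+\frac12)\le\sqrt{2\pi}\,x^xe^{-x}$ and $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$. □

## 8 Appendix 2: proof of Proposition 2

**Lemma 3** *BP fails w.o.p.*

*Proof* W.o.p. $|S|=(1+o(1))k$, and we condition on such a signal. The descent cone of the ℓ₁ norm at $x^\star$ has statistical dimension

$$d=\mathbb E\min_{\lambda\ge0}\Big[\sum_{i\in S}(Z_i-\lambda\,\mathrm{sgn}\,x_i^\star)^2+\sum_{i\notin S}(|Z_i|-\lambda)_+^2\Big].$$

By [2, Theorem 7.1], if $m=d-a$ with $a\geq0$, this cone meets $\ker A$ only at the origin with probability at most $4\exp(-a^2/(8(d+a)))$.

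Fix $\delta'\in(\delta,1)$ and put $\lambda_0=\sqrt{2\delta'L}$. With probability tending to one, both of the following hold:

- For $\lambda\ge\lambda_0$, the first sum is at least $(1-o(1))2\delta'kL$.
- For $\lambda\le\lambda_0$, the second sum is at least $\#\{i\notin S:|Z_i|>\lambda_0+1\}\ge ke^{cL}$.

Hence $d\ge(1-o(1))2\delta'kL$, and success has probability at most $4e^{-ckL}$. □

**Lemma 4** *Up to a negligible term, $\mathbb P(\mathcal E)\le9n^5\sup_{\tau,\lambda}\mathbb P_{\tau,\lambda}(\mathcal E\cap\mathcal C)$.*

*Proof* Take independent $R_1\sim\chi_m$ and $R_2\sim\chi_{n-m}$. On failure, set $\tau=\|e\|/R_1$ and $\lambda=R_2/\|\hat v\|$. We have $\sqrt m\le\|\hat v\|\le\sqrt n$ and $\min_S|x_i^\star|\le\|e\|\le2\|x^\star\|_1$. Hence w.o.p. BP fails, $\mathcal C$ holds, $|\log\tau|\le n$ and $\frac12\le\lambda\le\sqrt n$.

Fix $x^\star$ and a piece. Multiply (10) by the densities of $\log R_1$ and $\log R_2$, and use $\langle e,v\rangle=0$. The joint law of $(\xi,\log\tau,\log\lambda)$ is

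$$\frac{4\,\Gamma(\frac{m+1}2)\Gamma(\frac{n-m+1}2)}{\Gamma(\frac m2)\Gamma(\frac{n-m}2)}\cdot\frac J{\|e\|\|v\|}\cdot p_{\tau,\lambda}(\xi)\ dM\,d\log\tau\,d\log\lambda, \tag{11}$$

where, with $\varphi$ the standard normal density,

$$p_{\tau,\lambda}(\xi)=\tau^{-m}\lambda^{n-m}\prod_{i=1}^n\varphi(e_i/\tau+\lambda v_i).$$

In the sequence model, put $v=(x^\star+\tau Z-\hat x)/(\tau\lambda)$, so that $Z=e/\tau+\lambda v$. Then $p_{\tau,\lambda}$ is the Lebesgue density of $\xi$ on the set (9). It remains to pass from the hyperplane to the whole of that set.

The first factor in (11) is at most $2\sqrt{m(n-m)}\le n$. On the hyperplane,

$$J=\|w\|^2\|v_T\|^2+\langle w,v_{T^c}\rangle^2\le\|w\|^2\|v\|^2,$$

so the second factor is at most $\sqrt n\,\|w\|$.

Choose $j\notin T$ with $|w_j|\ge\|w\|/\sqrt n$. Then $dM$ is $1/|w_j|$ times Lebesgue measure in the coordinates other than $v_j$. On $\mathcal C$ we have $|w_j|/\tau\le\sqrt n$. So the function $u\mapsto\varphi(\lambda u-w_j/\tau)$ has logarithmic derivative bounded by $2n$ on $[-1,1]$. Its maximum there is therefore at most $9n$ times its integral.

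The event $\mathcal E\cap\mathcal C$ does not involve $v_j$. Hence, at fixed $(\tau,\lambda)$, its mass under (11) is at most $9n^3$ times its mass under $p_{\tau,\lambda}(\xi)\,d\xi$. We sum over the pieces, average over $x^\star$, and integrate over the range of $(\log\tau,\log\lambda)$, whose area is at most $n^2$. □

*Proof of Proposition 2* Suppose that $\mathcal E$ is not negligible. By Lemma 4, there are $D$, a subsequence and parameters with $\mathbb P_{\tau,\lambda}(\mathcal E\cap\mathcal C)\ge n^{-D}$. Along this subsequence, $\mathcal C$ meets every event of overwhelming probability. We show that the parameters are then admissible, which contradicts the hypothesis.

The number of spurious indexes is binomial with mean $(n-k)\mathbb P(|Z_1|>\lambda)$. On $\mathcal C\cap\{|S|\le2k\}$ this number is $(1-o(1))m$. Chernoff's bound forces the mean to be $(1+o(1))m$, so $\lambda^2\sim2L$.

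Given the set of spurious indexes, the variables $\zeta_i=\lambda|e_i|/\tau$ on it are i.i.d. with density

$$f_0(\zeta)=I^{-1}\exp\Big(-\zeta-\frac{\zeta^2}{2\lambda^2}\Big),\qquad 1-\lambda^{-2}\le I\le1. \tag{12}$$

Truncating at $\log^2n$ and applying Chernoff's bound gives $\sum\zeta_i^2\le Cm$ on $\{|T|=m\}$, outside a negligible event. So the spurious indexes contribute $O(k)$ to $\|e\|^2/\tau^2$.

For $i\in S$, the numbers $|e_i|$ and $\min(|x_i^\star|,\tau\lambda)$ differ by at most $\tau|Z_i|$. W.o.p. $\|Z_S\|\le C\sqrt k$, and Hoeffding's inequality gives

$$\|e_S\|^2/\tau^2=k\lambda^2\big(\psi(\tau\lambda)+o(1)\big).$$

On $\mathcal C$ this forces $\psi(\tau\lambda)\to\delta$, that is, $\tau\lambda\to t$. □

## 9 Appendix 3: proof of Theorem 2

By Proposition 2, we may work in an admissible sequence model. On $\mathcal C$ we have $\|e\|^2\sim\tau^2m\sim\delta kt^2$. For the other claims we condition on $T$, with $|T|=m$.

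Put $\alpha_0=\tau/\lambda\sim t/(2L)$ and $\zeta_i=|\hat x_i|/\alpha_0$. The pairs formed by $\zeta_i$ and its label are i.i.d. for $i\in T$. A spurious $\zeta_i$ has density $f_0$, and by (12),

$$|f_0/h_1-1|\le C(1+\zeta^2)/L,\qquad\text{so}\qquad\int(f_0-h_1)^2/h_1\le CL^{-2}. \tag{13}$$

Let $g_\tau$ be the density of $|X+\tau Z_1|$. It is bounded by $\sup g$, and $\tau\to0$. An index of $T$ is genuine with probability $p_0\sim kG(t)/m$. A genuine $\zeta_i$ has density proportional to $g_\tau(\tau\lambda+\alpha_0\zeta)$. This density is at most $C/L$, and its mean is $b_0\sim\beta_t/\alpha_0$. Thus $p_0$ is of order $1/L$ and $b_0$ is of order $L$.

Part (i) now follows from the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities.

For part (ii), write $\sum_0$ and $\sum_1$ for sums over the $N_0$ spurious and the $N_1$ genuine indexes. W.o.p. all the $\zeta_i$ lie in $[e^{-k},e^k]$, and

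$$N_1\sim mp_0,\qquad\sum\nolimits_1\zeta_i\sim N_1b_0,\qquad\sum\nolimits_1\mathbb 1\{\zeta_i\le\sqrt L\}\le \frac{Ck}{\sqrt L},\qquad\sum\nolimits_1\log\frac L{\zeta_i}\le Ck. \tag{14}$$

The first three relations follow from Bernstein's inequality. The last follows from Markov's inequality for $\prod_1(L/\zeta_i)^{1/2}$, whose factors have bounded mean.

Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Lemma 5** *W.o.p., uniformly over the two-component mixtures $f$ with scales in $[e^{-k},e^k]$,*

$$\sum\nolimits_0\log\frac{f(\zeta_i)}{h_1(\zeta_i)}\le-(1-o(1))\,mH^2(f,h_1)+o(k). \tag{15}$$

*Proof* Round the scales of $f$ up to powers of $1+1/m$, round its weights up to multiples of $1/m$, and renormalize. The resulting density $f'$ belongs to a fixed family of size at most $n^C$. It satisfies $f\le(1+4/m)f'$, and hence $H^2(f,f')\le8/m$.

Given the labels, $\prod_0(f'/f_0)^{1/2}$ has mean at most $\exp(-N_0H^2(f',f_0)/2)$. By Markov's inequality and a union bound, w.o.p. every $f'$ satisfies

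$$\sum\nolimits_0\log(f'/f_0)\le-N_0H^2(f',f_0)+2\log^2n.$$

By (13), $\prod_0(f_0/h_1)$ has mean at most $e^{Cm/L^2}$. So w.o.p. $\sum_0\log(f_0/h_1)\le Cm/L^2+\log^2n=o(k)$.

Finally, (13) and the triangle inequality give $H(f',f_0)\ge H(f,h_1)-C/L$. This implies

$$H^2(f',f_0)\ge(1-L^{-1/2})H^2(f,h_1)-CL^{-3/2}.$$

Since $N_0\sim m$ and $mL^{-3/2}=o(k)$, these bounds give (15). □

*Proof of Theorem 2(ii)* In the units $\zeta$, and up to a term independent of $f$, the log-likelihood is

$$\ell(f)=\sum\nolimits_0\log(f/h_1)+\sum\nolimits_1\log f.$$

Let $f=(1-p)h_a+ph_b$, with $a\le b$, be the maximizer. We compare it with $(1-p_0)h_1+p_0h_{b_0}$, keeping only the first component at spurious indexes and only the second at genuine ones. By (14),

$$\ell(f)\ge N_1\big[\log(p_0/b_0)-2\big]-o(k)=-2N_1\log L-O(k). \tag{16}$$

*Step 1: rough localization.* Since $f(\zeta)\le\zeta^{-1}e^{-\zeta/(2b)}$, (14) gives

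$$\sum\nolimits_1\log f\le-N_1\log L+Ck-ckL/b.$$

Together with (15) and (16), this yields $b\ge cL/\log L$ and $H^2(f,h_1)\le C(\log L)/L$. The mass of $h_b$ on $(\sqrt L,\infty)$ tends to one, and that of $h_1$ tends to zero. Hence $p\to0$, and then $a\to1$.

In particular, $f(\zeta)\le2e^{-\zeta/2}+p/b$. If $p/b\le L^{-3}$, then (14) gives $\sum_1\log f\le-(3-o(1))N_1\log L$, which contradicts (15) and (16). So $p/b>L^{-3}$.

*Step 2: the genuine terms.* By Step 1, the ratio $f/(ph_b)$ is $1+o(1)$ uniformly for $\zeta>\sqrt L$, and at most $CL^3$ for $\zeta\le\sqrt L$. By (14),

$$\sum\nolimits_1\log f\le N_1\log(p/b)-(1-o(1))N_1b_0/b+o(k). \tag{17}$$

*Step 3: the spurious terms.* On $(\sqrt L,\infty)$, the mass of $f$ is at least $(1-o(1))p$ and the mass of $h_1$ is $e^{-\sqrt L}$. So this interval contributes at least $(1-o(1))p-2e^{-\sqrt L/2}$ to $H^2(f,h_1)$.

Also, $|\int_0^1(f-h_1)|\ge c|a-1|-p$. By the Cauchy–Schwarz inequality, the interval $(0,1)$ contributes at least $c(a-1)^2-p^2$. Therefore

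$$H^2(f,h_1)\ge(1-o(1))p+c(a-1)^2-o(1/L). \tag{18}$$

*Step 4: conclusion.* Put $u_1=p/p_0$ and $u_2=b_0/b$. Combining (15)–(18) gives

$$N_1\sum_{j=1}^2\big[(1-o(1))u_j-1-\log u_j\big]+cm(a-1)^2\le o(k).$$

The function $u-1-\log u$ is nonnegative, vanishes only at 1, diverges at 0 and grows linearly at infinity. Since $N_1\ge ck$, we obtain

$$p\sim p_0,\qquad b\sim b_0,\qquad a=1+o(L^{-1/2}). \tag{19}$$

As $\hat p=p$, $\hat\alpha=a\alpha_0$ and $\hat\beta=b\alpha_0$, the claim follows. □

## 10 Appendix 4: proof of Theorem 3

We stay in an admissible sequence model, conditioned on $T$ with $|T|=m$. Given $\hat x$, the labels are independent. Let $\pi_i^0$ be the conditional probability that $i$ is spurious.

**Lemma 6** *W.o.p., $\sum_{i\in T}(\pi_i^0-\tilde\pi_i)^2=o(k/L)$, and at least $ck/L$ indexes satisfy $\frac14\le\hat\pi_i\le\frac34$.*

*Proof* Put $\vartheta=kg(t)\alpha_0/m$. Then $\vartheta$ is of order $L^{-2}$, and $m\vartheta$ is of order $k/L$. By Hoeffding's inequality, a sum of $m$ independent variables in $[0,1]$ is w.o.p. within $\sqrt m\log n=o(k/L)$ of its mean. We use this for each sum below.

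First consider $\zeta_i\le3\log L$. Uniformly on this range, $f_0(\zeta)\sim e^{-\zeta}$. Also $g_\tau(\tau\lambda+\alpha_0\zeta)\to g(t)$, because $g$ is bounded and continuous at $t$. Bayes' rule gives

$$\frac{1-\pi_i^0}{\pi_i^0}=\frac{k\,\alpha_0\,g_\tau(\tau\lambda+\alpha_0\zeta_i)}{(n-k)\,\mathbb P(|Z_1|>\lambda)\,f_0(\zeta_i)}\sim\vartheta e^{\zeta_i}.$$

On the same range, (19) gives

$$\frac{1-\hat\pi_i}{\hat\pi_i}=\frac{pa}{(1-p)b}\,e^{\zeta_i/a-\zeta_i/b}\sim\frac{\vartheta}{\gamma}\,e^{\zeta_i}. \tag{20}$$

Hence $|\pi_i^0-\tilde\pi_i|\le o(1)\,\pi_i^0(1-\pi_i^0)$. The density of $\zeta_i$ multiplied by $\pi_i^0$ is $(1-p_0)f_0$, so

$$\mathbb E\big[(\pi_i^0)^2(1-\pi_i^0)^2;\ \zeta_i\le3\log L\big]\le C\int_0^\infty e^{-\zeta}\frac{(\vartheta e^\zeta)^2}{(1+\vartheta e^\zeta)^3}\,d\zeta\le C\vartheta.$$

These indexes therefore contribute $o(k/L)$.

Next consider $\zeta_i>3\log L$. W.o.p. there are at most $Ck$ such indexes. The fitted odds increase with $\zeta_i$, so (20) gives $\tilde\pi_i\le C/L$ on them, and $\sum\tilde\pi_i^2\le Ck/L^2$. The sum of $\pi_i^0$ over them has mean at most $CmL^{-3}=o(k/L)$. So these indexes also contribute $o(k/L)$.

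Finally, by (20), every index with $\frac12\le\vartheta e^{\zeta_i}/\gamma\le2$ has $\frac14\le\hat\pi_i\le\frac34$. The expected number of such indexes is at least $cm\vartheta$. □

*Proof of Theorem 3* The count of uncertain indexes transfers to BP by Proposition 2.

For (8), fix a Borel version of the BP posterior $\pi^{\mathrm B}$ as a function of $\hat x$. Let $\Delta=(\pi_i^{\mathrm B}-\tilde\pi_i)_{i\in T}$. Put $u=\Delta/\|\Delta\|$, with $u=0$ if $\Delta=0$, and

$$Y=\sum_{i\in T}u_i\big(\mathbb 1\{x_i^\star=0\}-\tilde\pi_i\big).$$

This is a Borel function of $(x^\star,\hat x)$, and $|Y|\le\sqrt n$.

We evaluate the same function in the sequence model. There $u$ is fixed once $\hat x$ is given, so Hoeffding's inequality gives w.o.p.

$$Y\le\log n+\|\pi^0-\tilde\pi\|.$$

By Lemma 6, the right side is $o(\sqrt{k/L})$. By Proposition 2, the event $\mathcal E=\{Y>\varepsilon\sqrt{k/L}\}$ is therefore negligible for BP, for each $\varepsilon>0$.

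For BP, however, $\mathbb E[Y\mid\hat x]=\|\Delta\|$ by the definition of $\pi^{\mathrm B}$. Hence

$$\|\Delta\|\le\varepsilon\sqrt{k/L}+\sqrt n\,\mathbb P(\mathcal E\mid\hat x).$$

By Markov's inequality the last term is at most 1 w.o.p., which proves (8). □

## 11 Appendix 5: proof of Proposition 1

By Theorem 2(i) and $\|\hat x\|_1\le\|x^\star\|_1$, w.o.p. $ck\le\|\hat x\|_1\le Ck$. The same theorem shows that all but $o(m)$ of the nonzero entries exceed $L^{-2}$ in modulus, and that only $O(k)=o(m)$ are genuine.

Since $\alpha<\beta$, the value $a_i$ decreases with $|\hat x_i|$ and is at least $1-p$ at the zeros. As $K<m$, the thresholding acts on the $K$ largest entries of $\hat x$ in modulus. Hence

$$\sum_i\pi_i\ge(1-p)(n-m),\qquad K\le\sum_i(1-\pi_i)\le m+K,\qquad\sum_i(1-\pi_i)|\hat x_i|\ge\frac Km\|\hat x\|_1.$$

By (5), $\alpha\le Ce^{-L}$ and $cL^{-2}\le\beta\le C$. In particular $\beta\ge2\alpha$. If $|\hat x_i|\ge L^{-2}$, the inequality $e^z\ge z^3/6$ gives

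$$\frac{1-a_i}{a_i}\ge\frac{p\alpha}\beta\exp\Big(\frac1{2\alpha L^2}\Big)\ge\frac{c\,e^{-L}}{\alpha^2L^6}\ge\frac{c\,e^L}{L^6}\to\infty.$$

Since $\pi_i\le a_i$, the proof is complete. □

## References

1. DL Donoho, J Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Am. Math. Soc. **22**(1), 1–53 (2009)
2. D Amelunxen, M Lotz, MB McCoy, JA Tropp, Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**(3), 224–294 (2014)
3. MA Khajehnejad, W Xu, AS Avestimehr, B Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396 (2011)
4. C Ravazzi, E Magli, Improved iterative shrinkage-thresholding for sparse signal recovery via Laplace mixtures models. EURASIP J. Adv. Signal Process. **2018**, 46 (2018)
5. M Bayati, A Montanari, The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory **58**(4), 1997–2017 (2012)
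6. M Stojnic, A framework to characterize performance of LASSO algorithms. arXiv:1303.7291 (2013)
7. C Thrampoulidis, S Oymak, B Hassibi, Regularized linear regression: a precise analysis of the estimation error, in *Proc. Conference on Learning Theory* (2015)
8. L Miolane, A Montanari, The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. Ann. Stat. **49**(4), 2313–2335 (2021)
9. Y Li, Y Wei, Minimum ℓ₁-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502 (2021)
10. K Takeuchi, Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320 (2024)
11. B Efron, Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. J. Am. Stat. Assoc. **99**, 96–104 (2004)
12. W Su, M Bogdan, E Candès, False discoveries occur early on the Lasso path. Ann. Stat. **45**(5), 2133–2150 (2017)
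13. L Hidmi, A Weinstein, Empirical Bayes variable selection with Lasso statistics in the AMP framework. arXiv:2602.08486 (2026)
14. ME Lopes, Estimating unknown sparsity in compressed sensing, in *Proc. International Conference on Machine Learning* (2013)
15. Q Zhou, Monte Carlo simulation for Lasso-type problems by estimator augmentation. J. Am. Stat. Assoc. **109**, 1495–1516 (2014)
16. MB McCoy, JA Tropp, From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom. **51**, 926–963 (2014)
17. WH Wong, X Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Stat. **23**(2), 339–362 (1995)
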